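# Designed Auxiliary Samples for Contrastive Estimation of Boltzmann Machines: Lower Bounds and Matching Constructions

Claude

*Autonomous unpublished manuscript*

## Abstract

The estimators of Pihlaja, Gutmann and Hyvärinen fit an unnormalized model by comparing the data with an auxiliary sample. For independent auxiliary points, the logistic nonlinearity is known to be optimal. We study what can be gained by choosing the points, for fully visible Boltzmann machines with $n$ units and a uniform auxiliary distribution. A fixed set of fewer than $2^{n-1}$ points gives consistency at all parameter values only if the noise nonlinearity is, on the relevant range, a polynomial in the log density ratio. For fixed degree $r$, order $n^r$ points are necessary and sufficient. We then consider random couplings of size $1/n$, at least $n^{4+\varepsilon}$ observations, and $n^\beta$ auxiliary points with $\beta>1$ not an integer. Under a nondegeneracy condition on the nonlinearity, we prove a lower bound on the asymptotic error for every positively weighted point set. Shifted error-correcting codes attain the bound, including its constant. At every finite positive ratio of data to auxiliary points, the optimum strictly improves on noise contrastive estimation, and its weight function is the logistic one times the positive part of a polynomial. When the auxiliary points are negligible in number compared with the data, the efficiency has a sharp threshold in $\beta$ as the interaction energy grows.

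## 1 INTRODUCTION

An unnormalized model can be estimated by treating its normalizing constant as a parameter and contrasting $N$ observations with $M$ points from a known auxiliary distribution. Pihlaja et al. (2010) defined a family of such estimators, indexed by a pair of nonlinearities. They asked how the nonlinearities, the auxiliary distribution and the ratio $\gamma=N/M$ should be chosen.

Much is known when the auxiliary points are independent. Uehara et al. (2018) proved that the logistic nonlinearity of Noise Contrastive Estimation, matched to $\gamma$, is optimal in the family. Chehab et al. (2022, 2023) studied the best auxiliary distribution and ratio. Smaller variance has been obtained by changing the objective, either by refitting the auxiliary density (Uehara et al., 2018) or by inserting a nonparametric estimate of the data density (Uehara et al., 2019).

Our starting point is a remark in section 3.1.2 of Pihlaja et al. (2010). For one member of the family, Inverse Importance Sampling (InvIS), the auxiliary term of a fully visible Boltzmann machine might be computed without sampling. This property also underlies the estimators of Jeon and Lin (2006) and Shah et al. (2021); see Ryu et al. (2024). The remark suggests that the auxiliary sample should be regarded as an integration rule, to be chosen together with the nonlinearity. Which other members can be integrated exactly by a small rule? What is the smallest error possible with $M$ points?

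We address both questions for Boltzmann machines with a uniform auxiliary distribution. Section 2 characterizes the exactly integrable members at all coupling strengths. It also derives an error formula for large machines with weak random couplings. In that regime, section 3 gives a lower bound, a matching construction and the optimal nonlinearity. Section 4 contains the proofs, and section 5 concludes.

Several of our tools are classical. We use the arguments of Rao (1947) and Welch (1974) for lower bounds. The small sample spaces built from BCH codes appear in Alon et al. (1986), and Kuperberg (2006) used such codes for numerical integration. The resulting dependence on the integer part of $\log M/\log n$ resembles the staircase found in kernel regression by Ghorbani et al. (2021).

## 2 ESTIMATION WITH A DESIGNED AUXILIARY SAMPLE

We first define the estimators. We then study them with the number of units fixed, and with the number of units growing.

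### 2.1 DEFINITION OF THE ESTIMATORS

Let $U$ be the uniform distribution on $\{-1,1\}^n$, $n\ge2$. We write $\nu v$ or $\nu[v]$ for the integral of a function $v$ under a measure $\nu$. Put $K=\binom n2$, $T(x)=(x_ix_j)_{i<j}$ and $\psi=(1,T)$. The model is
$$p(x;\theta)=2^{-n}e^{f_\theta(x)},\qquad f_\theta=\theta\cdot\psi=c+\varphi\cdot T,\qquad \theta=(c,\varphi).$$
The data are $N$ independent draws from the distribution $P$ with true parameter $\theta^\star=(c^\star,\varphi^\star)$, where $c^\star=-\log Ue^{\varphi^\star\cdot T}$. Their empirical distribution is $P_N$, and $f^\star=f_{\theta^\star}$.

A member of the family is a pair $g_1,g_2$ with $g_2'(q)=qg_1'(q)>0$. We describe it by
$$a(f)=g_1(e^f),\qquad b(f)=g_2(e^f),\qquad h=b'=e^fa'.$$
Throughout, $h$ is positive and smooth, and $h$ and each of its derivatives grow at most exponentially. We set $\deg h=\infty$ if $h$ is not a polynomial. The five members studied by Pihlaja et al. are as follows.

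| Name | Importance Sampling | Polynomial | Noise Contrastive | Inverse Polynomial | InvIS |
|---|---|---|---|---|---|
| $h(f)$ | $e^f$ | $e^{2f}$ | $e^f/(1+e^f)$ | $e^{-f}$ | $1$ |

A *design* is a probability measure $\mu$ on at most $M$ points of the cube, chosen without reference to $\theta^\star$ or the data. The objective function is
$$J(\theta)=P_N\,a(f_\theta)-\mu\, b(f_\theta).\tag{1}$$
Equal weights on independent uniform points give the original estimators. We say that $\mu$ has *order* $r$ if it agrees with $U$ on all polynomials of degree at most $r$ in $T$. Equivalently, it agrees with $U$ on all monomials in $x$ of even degree at most $2r$.

### 2.2 PROPERTIES IN FIXED DIMENSION

Keep $n$ and $\mu$ fixed and let $N\to\infty$. Call $(h,\mu)$ *exact* if, for every $\varphi^\star$, the true parameter is a stationary point of the limit of (1). This is necessary for a stationary point of (1) to be consistent at all parameter values.

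**Theorem 1.** (Fixed auxiliary samples) *Let $M<2^{n-1}$. The pair $(h,\mu)$ is exact if and only if, for some $m\ge0$,*

1. *$h$ coincides on $(-\infty,(n-1)\log2)$ with a polynomial of degree $m$, and*
2. *$\mu$ has order $m+1$.*

*Every design of order $m+1$ has at least $\binom n{m+1}$ points, and there is one with at most $(2n)^{m+1}$ points.*

The interval in condition 1 is the range of all possible values of $f^\star$. Thus InvIS is the first level of a hierarchy of exactly integrable estimators, and this hierarchy contains all of them. Higher levels approach maximum likelihood in efficiency.

**Theorem 2.** (Efficiency at any coupling strength) *Let $m$ be even, let $h(f)=\sum_{j\le m}f^j/j!$, and let $\mu$ have order $m+1$. The maximizer of (1) over a compact set with $\theta^\star$ in its interior is consistent and asymptotically normal. Put $W=\max_x|f^\star(x)|$ and $\delta=e^WW^{m+1}/(m+1)!$. If $\delta<1$, the asymptotic covariance of $\sqrt N(\hat\varphi-\varphi^\star)$ is at most $(1-\delta^2)^{-1}$ times the Cramér–Rao bound.*

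Here $N/M\to\infty$, a limit in which the asymptotic covariance for independent auxiliary points diverges. The degree required by Theorem 2 can be large, however. To find the exact return on a polynomial number of points, we let $n$ grow.

### 2.3 PROPERTIES IN GROWING DIMENSION

The following assumptions hold in all remaining statements. The function $h$ and the constants $\sigma>0$, $\varepsilon\in(0,1]$ and $\beta$ are fixed as $n\to\infty$.

1. The couplings are $\varphi^\star=\sigma z/\sqrt K$, with $z$ standard Gaussian in $\mathbb R^K$.
2. $N\ge n^{4+\varepsilon}$, slightly more than the square of the number of parameters.
3. $M=n^{\beta+o(1)}$, where $\beta>1$ is not an integer. We set $m=\lfloor\beta\rfloor-1$.
4. $N/M\to\gamma\in(0,\infty]$.

The Kullback–Leibler divergence of $P$ from $U$ then tends to $\sigma^2/2$, and the Fisher information for $\varphi$ approaches the identity (Lemma 3). We use the loss $\ell=N\|\hat\theta-\theta^\star\|^2/K$, for which the Cramér–Rao value is one. The *lower risk* is
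$$\lim_{\Lambda\to\infty}\liminf_{n\to\infty}\mathrm E\min(\ell,\Lambda),$$
where the expectation is over couplings and data. We call it the *risk* if $\limsup$ gives the same value. A bound from below on the lower risk also applies to the mean squared error.

An estimator is *stationary* if it is a stationary point of (1) with probability tending to one. Our lower bounds cover all stationary estimators. For upper bounds we use the *localized estimator*, defined in two steps:

1. Compute the InvIS estimate by maximizing the concave function $-P_Ne^{-f_\theta}-c$. This needs no auxiliary points.
2. Maximize (1) over the ball of radius $\rho/2$ about that estimate, where $\rho=n^{-1-\varepsilon/4}$.

Let $Z$ be standard normal and $F=\sigma Z-\sigma^2/2$. With $H_j=\mathrm{He}_j/\sqrt{j!}$ the orthonormal Hermite polynomials, define
$$h_j=\mathrm E[h(F)H_j(Z)],\qquad S=\mathrm E[h(F)^2e^{-F}].$$
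The design enters through the unit vector $t=T/\sqrt K$ and the discrepancies
$$D_r=\|(\mu-U)\,t^{\otimes r}\|^2,\qquad D=\sup\{D_r:r\le\deg h+1\}.$$

**Theorem 3.** (Asymptotic error) *Suppose that $ND$ is bounded and that $ND_r\to\gamma_r$ for each $r\le\deg h+1$. Then the localized estimator is stationary and has risk*
$$\frac{S+\sum_{j\le\deg h}\gamma_{j+1}h_j^2}{h_0^2}.\tag{2}$$
*No stationary estimator has a smaller lower risk.*

Each Hermite component of the nonlinearity therefore has its own effective ratio of data to noise. Independent sampling makes all these ratios equal, and we recover the optimum of Uehara et al. (2018) in the present regime.

**Corollary 1.** *For independent uniform auxiliary points and $\gamma<\infty$, the smallest risk is*
$$V_{\rm iid}(\gamma)=\Big(\mathrm E\,\frac1{e^{-F}+\gamma}\Big)^{-1},$$
*attained by $g_2'(q)=1/(1+\gamma q)$.*

## 3 OPTIMAL DESIGN PARAMETERS

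We now optimize the positions of the points, the nonlinearity, and the number of points.

### 3.1 CHOICE OF AUXILIARY POINTS

With the convention $\infty\cdot0=0$, define
$$V_m(h,\gamma)=\frac{S+\gamma\sum_{j>m}h_j^2}{h_0^2}.\tag{3}$$

**Theorem 4.** (Optimal points)

*(a) Consider any sequence of designs, and suppose that at least one of the following holds:*

1. *$h_j\ne0$ for all $j\le\min(m+2,\deg h)$;*
2. *$\gamma<\infty$ and $\sup_rD_r=O(1/M)$.*

*Then every stationary estimator has lower risk at least $V_m(h,\gamma)$.*

*(b) Whenever $V_m(h,\gamma)<\infty$, the localized estimator has exactly this risk on a suitable union of shifted dual BCH codes. The design does not depend on $h$ or $\sigma$.*

Thus $n^\beta$ points can remove the auxiliary error in the first $\lfloor\beta\rfloor$ Hermite components. On the remaining components, no placement and no positive weighting improves on independent sampling, even by a constant factor.

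Condition 1 places no restriction on the design. It excludes only nonlinearities lying in finitely many hyperplanes, and it holds at every $\sigma$ for all $h=e^{sf}$. Condition 2 places no restriction on $h$. It excludes only designs whose discrepancy exceeds that of independent sampling by an unbounded factor.

### 3.2 CHOICE OF NONLINEARITY

Let $V_m^\star(\gamma)=\inf_hV_m(h,\gamma)$.

**Theorem 5.** (Optimal nonlinearity) *For $\gamma<\infty$,*
$$\frac1{V_m^\star(\gamma)}=\max_{\deg Q\le m}\ \mathrm E\left[\frac{Q(F)_+^2}{e^{-F}+\gamma}-\frac{(Q(F)-1)^2}{\gamma}\right].\tag{4}$$
*The maximization over polynomials $Q$ is strictly concave. Its solution gives the optimal nonlinearity*
$$g_2'(q)=\frac{Q(\log q)_+}{1+\gamma q},\tag{5}$$
*in the sense that smooth positive approximations of (5) approach the infimum. Moreover,*
$$V_m^\star(\gamma)\le V_{\rm iid}(\gamma)-\gamma .$$

The improvement over Noise Contrastive Estimation uses the same auxiliary distribution and the same numbers of data and auxiliary points.

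### 3.3 CHOICE OF THE NUMBER OF POINTS

When $\gamma=\infty$, the auxiliary points contribute a vanishing share of the cost of evaluating (1). In this case (3) is finite only for polynomials $h$ of degree at most $m$. Since $V_m^\star(\gamma)\le V_m^\star(\infty)$, the efficiency attainable in this case is attainable at every ratio.

**Theorem 6.** (Threshold for negligible auxiliary samples) *We have*
$$\frac1{V_m^\star(\infty)}\le e^{-\sigma^2}\sum_{j=0}^m\frac{\sigma^{2j}}{j!}.\tag{6}$$
*Equality holds if $\sum_{j\le m}\sigma^j\mathrm{He}_j/j!$ is nonnegative on $\mathbb R$, for example if $m=2$ and $\sigma\le1$. For fixed $\sigma$, $V_m^\star(\infty)\to1$ as $m\to\infty$. If $\sigma\to\infty$ and $(m-\sigma^2)/\sigma\to x\in\mathbb R$, then*
$$1/V_m^\star(\infty)\to\Pr(Z\le x).$$

Taking $n$ large first and $\sigma$ large second, the critical number of auxiliary points is therefore $n^{\sigma^2+O(\sigma)}$. The leading term of the exponent is twice the limiting divergence of the data distribution from the auxiliary distribution.

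Pihlaja et al. compare estimators at a fixed total $N+M$, which multiplies the risk by $1+1/\gamma$. They found optimal ratios near one in their experiment. Since $e^{-F}+\gamma\ge2\sqrt\gamma e^{-F/2}$, independent points in our setting satisfy
$$(1+1/\gamma)V_{\rm iid}(\gamma)\ge4e^{\sigma^2/8}$$
at every finite ratio. With designed points and $\gamma=\infty$, Theorem 6 brings the corresponding value arbitrarily close to one as $m$ increases.

For example, take $\sigma=1$ and $h(f)=(f+5/2)^2+1/10$. Then $h_0=5.1$ and $S=10.41e$. A code of order three gives $D=0$, and (2) yields the last row below.

| Estimator | Auxiliary points | Risk at fixed $N+M$ |
|---|---|---|
| Any $h$, independent points | $N/\gamma$ | more than $4.53$ |
| InvIS, exact auxiliary term | none | $e\approx2.72$ |
| The quadratic $h$ above | at most $8n^3$ | less than $1.09$ |

## 4 PROOFS

Unmarked norms of vectors, matrices and tensors are Euclidean. We use hypercontractivity in the following form: a polynomial $v$ of degree $k$ in independent uniform signs, or in standard Gaussians, satisfies $\|v\|_4^2\le3^k\|v\|_2^2$ (O'Donnell, 2014).

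### 4.1 CONSTRUCTION OF THE DESIGNS

**Lemma 1.** *For all $n\ge2$ and $m\ge0$, there is a list of at most $(2n)^{m+1}$ points whose uniform measure has order $m+1$. Under assumption 3, there is also a list of $(1-o(1))M$ points, at most $M$ in number, of order $m+1$ whose pairwise inner products are $O(\sqrt{n\log n})$.*

*Proof.* Let $q$ be a power of two with $n\le q<2n$. Index the units by an $n$-element subset of $\mathbb F_q$. For $\alpha\in\mathbb F_q^{m+1}$, define the point
$$y_u(\alpha)=(-1)^{\operatorname{Tr}\sum_{i=0}^m\alpha_iu^{2i+1}}.$$
Let $A$ be a set of units with $2\le|A|\le2m+2$. The average of $\prod_{u\in A}y_u(\alpha)$ over $\alpha$ vanishes unless $\sum_{u\in A}u^s=0$ for every odd $s\le2m+1$. In that case, squaring gives the same equality for all $1\le s\le2m+2$. This contradicts the nonsingularity of the Vandermonde matrix of the nonzero elements of $A$. Hence the list has order $m+1$.

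Weil's bound states that $|\sum_{u\in\mathbb F_q}(-1)^{\operatorname{Tr}v(u)}|\le(k-1)\sqrt q$ for a polynomial $v$ of odd degree $k$ (Lidl and Niederreiter, 1997, Theorem 5.38). Choose the index set at random. Hoeffding's inequality for sampling without replacement and a union bound give $|\sum_uy_u(\alpha)|=O(\sqrt{n\log n})$ for all $\alpha\ne0$, with probability tending to one. This bounds the inner products within the list.

Now take $\lfloor M/q^{m+1}\rfloor$ copies, and multiply each coordinatewise by an independent uniform sign vector. Each copy retains its order. Inner products between different copies are sums of independent signs, and there are polynomially many of them. The same bound therefore holds for all pairs with probability tending to one. Fix such a realization. Its size is $(1-o(1))M$ because $\beta>m+1$. ∎

### 4.2 FIXED DIMENSION

Write $J=L-\Delta$, where
$$L(\theta)=P_Na(f_\theta)-Ub(f_\theta),\qquad\Delta(\theta)=(\mu-U)b(f_\theta).$$

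*Proof of Theorem 1.* We have $P[a'(f^\star)\psi]=U[h(f^\star)\psi]$. Exactness therefore means that $\nabla\Delta=0$ on the hypersurface $\Gamma=\{\theta:Ue^{f_\theta}=1\}$. On $\Gamma$, each point has probability less than $1/2$, so $f_\theta<(n-1)\log2$. This proves sufficiency.

For necessity, note that $(x_1x_2)^2=1$ gives the wave equation
$$\partial_c^2\Delta=\partial_{\varphi_{12}}^2\Delta .$$
Let $\Psi$ be any smooth solution whose gradient vanishes on $\Gamma$. At $\theta^\star\in\Gamma$, its Hessian annihilates the tangent space. The Hessian thus equals $\lambda\nu\nu^{\mathsf T}$, where $\nu=(1,PT)$ is normal to $\Gamma$. The wave equation gives $\lambda=\lambda(P[x_1x_2])^2$, so $\lambda=0$. Each partial derivative of $\Psi$ is consequently another solution whose gradient vanishes on $\Gamma$. By induction,
$$(\mu-U)\big[h^{(r-1)}(f_\theta)\psi^{\otimes r}\big]=0\qquad(\theta\in\Gamma,\ r\ge1).\tag{7}$$

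Since $M<2^{n-1}$, some pair $\{x,-x\}$ has $\mu$-measure zero. Its indicator is a linear combination of the entries of $\psi^{\otimes n}$. Hence $h^{(n-1)}(f_\theta(x))=0$ on $\Gamma$. Along $\varphi=sT(x)$, $s\in\mathbb R$, the value $f_\theta(x)$ covers $(-\infty,(n-1)\log2)$. This proves condition 1. Taking $r=m+1$ in (7) proves condition 2.

Under a design of order $m+1$, the $\binom n{m+1}$ multilinear monomials of degree $m+1$ are orthonormal. This gives the lower bound on the support. Lemma 1 gives the upper bound. ∎

*Proof of Theorem 2.* A Taylor polynomial of $e^f$ of even degree is positive, and $\Delta=0$ because $\deg b=m+1$. The function $f\mapsto e^{f^\star}a(f)-b(f)$ has derivative $h(f)(e^{f^\star-f}-1)$. So $\theta^\star$ is the unique maximizer of the limiting objective.

The sample space is finite and the objective is smooth. Standard M-estimation gives consistency and asymptotic normality, with covariance at most $\mathcal I^{-1}P[w^2\psi\psi^{\mathsf T}]\mathcal I^{-1}$. Here $w=a'(f^\star)$ and $\mathcal I=P[w\psi\psi^{\mathsf T}]\succ0$.

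Since $1-a'(f)=\int_0^fe^{-s}s^m\,ds/m!$, we have $|w-1|\le\delta$. Thus $w^2\le2w-\lambda$ with $\lambda=1-\delta^2$. Writing $\mathcal F=P[\psi\psi^{\mathsf T}]$, the covariance is at most
$$2\mathcal I^{-1}-\lambda\mathcal I^{-1}\mathcal F\mathcal I^{-1}\preceq\lambda^{-1}\mathcal F^{-1}.$$
The last step follows by expanding $(\lambda\mathcal I^{-1}-\mathcal F^{-1})\mathcal F(\lambda\mathcal I^{-1}-\mathcal F^{-1})\succeq0$. The $\varphi$-block of $\mathcal F^{-1}$ is $\operatorname{Cov}_P(T)^{-1}$, the Cramér–Rao bound. ∎

### 4.3 LINEARIZATION IN GROWING DIMENSION

Define the kernel
$$\kappa(y,y')=t(y)\cdot t(y')=\frac{(y\cdot y')^2-n}{n(n-1)}\in\Big[-\frac1{n-1},1\Big].$$
Expectations of $\kappa$ refer to independent uniform arguments. We have $\mathrm E\kappa=0$ and $\mathrm E|\kappa|^r=O(n^{-r})$ for fixed $r$. The law of $\kappa(y,\cdot)$ under $U$ does not depend on $y$, so
$$D_r=\iint\kappa^r\,d\mu\,d\mu-\mathrm E\kappa^r,\qquad \mathrm E\kappa^r=\|Ut^{\otimes r}\|^2\ge0.\tag{8}$$

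**Lemma 2.** *Uniformly over designs, $D_r\ge(1-o(1))/M$ for each fixed $r\ge m+2$. If $r_0$ is the even element of $\{m+2,m+3\}$, then $\sup_{r\ge r_0}D_r\le2D_{r_0}$ for large $n$.*

*Proof.* The diagonal contributes at least $1/M$ to the integral in (8), and the rest contributes at least $-(n-1)^{-r}$. Since $n^{-r}=o(1/M)$, the first claim follows. For $r\ge r_0$ we have $\kappa^r\le\kappa^{r_0}$, and therefore $D_r\le D_{r_0}+O(n^{-r_0})$. The first claim now gives the second. ∎

Put $\zeta(x)=z\cdot t(x)$, $\theta_0=(-\sigma^2/2,\varphi^\star)$ and $f_0=f_{\theta_0}=\sigma\zeta-\sigma^2/2$. The variables $\zeta(x)$ are standard normal with correlations $\kappa$. Thus, for a square-integrable function $v$ with Hermite coefficients $v_j$,
$$\mathrm E[v(\zeta(y))v(\zeta(y'))]=\sum_jv_j^2\kappa(y,y')^j,\qquad \mathrm E\big\|(\mu-U)[v(\zeta)t^{\otimes k}]\big\|^2=\sum_jv_j^2D_{j+k}.\tag{9}$$

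Let $\mathcal E$ be the plane with orthonormal basis $(1,0)$ and $(0,z/\|z\|)$. Let $\mathcal I_0$ act as multiplication by $h_0$ on $\mathcal E^\perp$, and as the matrix $\mathrm E[h(F)(1,Z)^{\mathsf T}(1,Z)]$ on $\mathcal E$. Because $h>0$, its eigenvalues are positive constants.

**Lemma 3.** *We have $c^\star+\sigma^2/2=O_P(1/n)$. If $v$ and $v'$ grow at most exponentially, then $Uv(f^\star)\to\mathrm Ev(F)$ in probability. Moreover, $\mathcal I=U[h(f^\star)\psi\psi^{\mathsf T}]$ satisfies $\|\mathcal I-\mathcal I_0\|_{\rm op}=o_P(1)$.*

*Proof.* The variable $Ue^{f_0}$ has mean one and variance $\mathrm Ee^{\sigma^2\kappa}-1=O(n^{-2})$. This proves the first claim. It follows that $Ue^{C|f^\star|}=O_P(1)$ for each $C$, and that $U(v(f^\star)-v(f_0))^2=o_P(1)$. By (9), the variance of $Uv(f_0)$ is $O(\mathrm E|\kappa|)$, which proves the second claim.

For any function $v$ on the cube, Cauchy–Schwarz and hypercontractivity give
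$$\|U[v\psi\psi^{\mathsf T}]\|_{\rm op}\le9\,(Uv^2)^{1/2}.\tag{10}$$
We may therefore replace $f^\star$ by $f_0$ in $\mathcal I$. By (9), the Hermite terms of degree at least three contribute a matrix whose expected squared Euclidean norm is
$$\sum_{j\ge3}h_j^2\,\mathrm E[\kappa^j(1+K\kappa)^2]=O(1/n).$$

For the other terms, write $\zeta=u\cdot T$ with $u=z/\sqrt K$, and let $Y=v\cdot T$ with $\|v\|\le1$. Let $A$ and $B$ be the symmetric matrices with zero diagonal and entries $u_{ij}$ and $v_{ij}$. Then $\|u\|\to1$ in probability, and the standard norm bound for Gaussian matrices gives $\|A\|_{\rm op}=O_P(n^{-1/2})$. Counting edge configurations in which every vertex has even degree gives
$$U[\zeta Y]=u\cdot v,\qquad U[\zeta Y^2]=\operatorname{tr}AB^2,\qquad U[\zeta^2Y]=\operatorname{tr}A^2B,$$
$$U[\zeta^2Y^2]=\|u\|^2\|v\|^2+2(u\cdot v)^2+O(\|A\|_{\rm op}^2).$$
In the last formula, the main terms come from paired edges. The four-cycles and the correction for four equal edges form a fixed linear combination of
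$$\operatorname{tr}A^2B^2,\quad\operatorname{tr}(AB)^2,\quad\sum_i(A^2)_{ii}(B^2)_{ii},\quad\sum_i(AB)_{ii}^2,\quad\sum_{i,j}A_{ij}^2B_{ij}^2.$$
Each is at most $\|A\|_{\rm op}^2\|B\|^2$ in absolute value. The two third moments are $O_P(\|A\|_{\rm op})$. Hence, uniformly over unit vectors $(s,v)$,
$$U[h(f_0)(s+Y)^2]=h_0+2h_1s(u\cdot v)+\sqrt2h_2(u\cdot v)^2+o_P(1).$$
This is the quadratic form of $\mathcal I_0$, up to $o_P(1)$. ∎

Taking $v(f)=fe^f$ and $h=e^f$ gives the claims about divergence and Fisher information in section 2.3.

Let $\mathcal B$ be the ball of radius $\rho$ about $\theta^\star$, and put $X=N\|(\mu-U)[h(f_0)t]\|^2$.

**Lemma 4.**

*(a) For a stationary estimator, on the event $\hat\theta\in\mathcal B$,*
$$\ell=(S+X)/h_0^2+o_P(1+ND).$$
*Outside this event, $\ell\ge n^{\varepsilon/2}$.*

*(b) If $ND$ is bounded, the localized estimator is stationary and lies in $\mathcal B$ with probability tending to one.*

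*(c) $\mathrm EX=N\sum_jh_j^2D_{j+1}$, and the variables $X/(1+ND)$ are uniformly integrable.*

*Proof.* We treat the two terms of $J=L-\Delta$ separately.

*The data term.* Given $z$, the Hessian $\nabla^2L(\theta^\star)$ has mean $-\mathcal I$. Its fluctuation in Euclidean norm is $O_P(K/\sqrt N)=o_P(1)$.

On $\mathcal B$, we have $|f_\theta-f^\star|\le n^{-\varepsilon/4}$. The change in the Hessian over $\mathcal B$ is therefore bounded on both sides, in the semidefinite order, by
$$\pm Cn^{-\varepsilon/4}(P_N+U)[e^{C|f^\star|}\psi\psi^{\mathsf T}].$$
The integral has operator norm $O_P(1)$, by (10) and the same fluctuation bound. Thus $\nabla^2L=-\mathcal I_0+o_P(1)$ in operator norm, uniformly on $\mathcal B$.

Let $\xi=\nabla L(\theta^\star)=(P_N-P)[w\psi]$, with $w=a'(f^\star)$. By (10), its conditional covariance has operator norm $O_P(1/N)$. The conditional mean of $\|\xi\|^2$ is
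$$\frac{(K+1)Pw^2-\|U[h(f^\star)\psi]\|^2}{N}=\frac KN(S+o_P(1)),$$
by Lemma 3 and Bessel's inequality. Expanding the square of the independent sum shows that the conditional variance of $\|\xi\|^2$ is $O_P(K/N^2+K^2/N^3)$. Consequently $N\|\xi\|^2/K\to S$ in probability.

*The auxiliary term.* Put $\tau=(1,t)$ and
$$R_k(\theta)=(\mu-U)[h^{(k-1)}(f_\theta)\tau^{\otimes k}].$$
By (9), $\mathrm E\|R_k(\theta_0)\|^2\le C_kD$, since only discrepancies of index at most $\deg h+1$ occur.

Write $f_\theta-f_0=\omega\cdot\tau$, where $\omega=(c+\sigma^2/2,\sqrt K(\varphi-\varphi^\star))$. Uniformly on $\mathcal B$, $\|\omega\|=O_P(n^{-\varepsilon/4})$. For each fixed $l$, Taylor's formula gives
$$\|R_k(\theta)-R_k(\theta_0)\|\le\sum_{i=1}^{l-1}\|R_{k+i}(\theta_0)\|\,\|\omega\|^i+C\|\omega\|^l(\mu+U)e^{C|f_0|}$$
whenever $\|\omega\|\le1$. The last integral has bounded expectation. If $h$ is a polynomial, the remainder can be omitted for large $l$. Otherwise $D\ge n^{-m-2}$ for large $n$ by Lemma 2, and a large $l$ makes the remainder $o_P(\sqrt D)$.

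With $G=\nabla\Delta(\theta_0)$, the cases $k=1,2$ now give
$$\sup_{\mathcal B}\|\nabla\Delta-G\|=o_P(\sqrt{KD}),\qquad\sup_{\mathcal B}\|\nabla^2\Delta\|=O_P(K\sqrt D).\tag{11}$$
Also $\|G\|=O_P(\sqrt{KD})$. If $D=0$, all these quantities vanish.

*Part (a).* Put $s_n^2=K/N+KD$. At a stationary point in $\mathcal B$, the preceding estimates imply
$$\hat\theta-\theta^\star=\mathcal I_0^{-1}(\xi-G)+o_P(s_n).$$
The projection of $\xi$ on $\mathcal E$ is $O_P(N^{-1/2})$. The inner products of $G$ with $(1,0)$ and $(0,z/\sqrt K)$ are $(\mu-U)h(f_0)$ and $(\mu-U)[\zeta h(f_0)]$. Both are $O_P(\sqrt D)$ by (9). We may therefore replace $\mathcal I_0^{-1}$ by $1/h_0$.

Since $G$ is a function of $z$, we have $\xi\cdot G=O_P(\|G\|/\sqrt N)=o_P(s_n^2)$. Finally, $N\|G\|^2/K=X+O_P(ND/K)$. Taking squared norms proves the formula. Outside $\mathcal B$, $\ell\ge N\rho^2/K\ge n^{\varepsilon/2}$.

*Part (b).* If $ND$ is bounded, then $K\sqrt D\to0$. By (11), with probability tending to one, $J$ is strongly concave on $\mathcal B$ with a fixed modulus. Its gradient at the center is $O_P(\sqrt{K/N})=o_P(\rho)$. Its maximizer on $\mathcal B$ is therefore an interior point at distance $o_P(\rho)$ from $\theta^\star$.

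The same argument applies to the InvIS objective, for which $\Delta=0$ and concavity makes the maximizer global. The localization ball is thus contained in $\mathcal B$ and contains the maximizer of $J$ on $\mathcal B$, with probability tending to one.

*Part (c).* The mean follows from (9). Split the vector
$$\sqrt{N/(1+ND)}\;(\mu-U)[h(f_0)t]$$
at Hermite degree $l$. The upper part has second moment at most $\sum_{j>l}h_j^2$, which tends to zero uniformly in $n$ as $l\to\infty$. The coordinates of the lower part are polynomials in $z$ of degree at most $l$. By hypercontractivity and Minkowski's inequality, its squared norm has $L^2$ norm at most $3^l\sum_jh_j^2$. These two bounds prove uniform integrability. ∎

### 4.4 THE ERROR FORMULA AND THE LOWER BOUND

*Proof of Theorem 3.* Dominated convergence gives $\mathrm EX\to\sum_j\gamma_{j+1}h_j^2$, and $X$ is uniformly integrable. For a stationary estimator, Lemma 4(a) gives
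$$\mathrm E\min(\ell,\Lambda)\ge\mathrm E\min\big((S+X)/h_0^2,\Lambda\big)-o(1).\tag{12}$$
For the localized estimator, Lemma 4(b) gives equality up to $o(1)$. Let $n\to\infty$ and then $\Lambda\to\infty$. ∎

*Proof of Corollary 1.* For independent points, (8) shows that $MD_r$ has mean $1-\mathrm E\kappa^r$ and variance at most $2\mathrm E\kappa^{2r}$. Hence $MD_r\to1$ in probability for each $r\ge1$.

By Lemma 2 and a diagonal argument, every subsequence has a further one along which Theorem 3 applies to almost every realization, with all $\gamma_r=\gamma$. Fatou's lemma, in both directions for the bounded truncated loss, removes the conditioning. The risk is thus $\mathrm E[h(F)^2(e^{-F}+\gamma)]/(\mathrm Eh(F))^2$. By Cauchy–Schwarz, it is minimized at $h=1/(e^{-f}+\gamma)$. ∎

*Proof of Theorem 4.* (a) Suppose that the lower risk is less than some finite $v<V_m(h,\gamma)$. A diagonal choice gives a subsequence on which $\limsup\mathrm E\min(\ell,\Lambda)\le v$ for every $\Lambda$. Pass to a further subsequence on which $ND$ is bounded or tends to infinity.

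If $ND$ is bounded, then (12) holds and $X$ is uniformly integrable. Lemma 2 and Fatou's lemma give $\liminf\mathrm EX\ge\gamma\sum_{j>m}h_j^2$. Hence $v\ge V_m(h,\gamma)$, a contradiction.

If $ND\to\infty$, condition 2 fails, so condition 1 holds. By Lemma 2,
$$D\le2\max\{D_{j+1}:j\le\min(m+2,\deg h)\}.$$
Thus $\mathrm EX\ge c_1ND$ for some $c_1>0$. Uniform integrability of $X/(ND)$ gives $\Pr(X\ge c_1ND/2)\ge c_2>0$. By Lemma 4(a), $\liminf\mathrm E\min(\ell,\Lambda)\ge c_2\Lambda$ for every $\Lambda$. This is again a contradiction.

(b) If $\gamma=\infty$, then $\deg h\le m$, and either design in Lemma 1 has $D=0$.

If $\gamma<\infty$, use the second design. It has $D_r=0$ for $r\le m+1$. For $r\ge m+2$, (8) gives, uniformly in $r$,
$$D_r\le\frac{1+o(1)}M+O\Big(\frac{\log n}n\Big)^{m+2}=\frac{1+o(1)}M .$$
Together with Lemma 2, this shows that $ND$ is bounded and $\gamma_r=\gamma$ for $r\ge m+2$. Theorem 3 completes both cases. ∎

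### 4.5 OPTIMIZATION OF THE NONLINEARITY

*Proof of Theorem 5.* All functions below are evaluated at $F$. We have $\sum_{j>m}h_j^2=\min_{\deg R\le m}\mathrm E(h-R)^2$. Optimizing the scale of $h$ gives
$$\frac1{V_m^\star(\gamma)}=\sup_{h,\,R}\ \mathrm E\big[2h-h^2e^{-F}-\gamma(h-R)^2\big].$$
For fixed $R$, put $Q=1+\gamma R$. The integrand is maximized over $h\ge0$ by $h=Q_+/(e^{-F}+\gamma)$. Substitution gives (4) and (5). Replacing $Q_+$ by $(Q+\sqrt{Q^2+\delta^2})/2$ gives a permitted $h$, whose value converges to the same limit as $\delta\to0$.

Since $1/(e^{-F}+\gamma)<1/\gamma$, the objective in (4) is strictly concave and tends to $-\infty$ as the coefficients of $Q$ grow. It therefore has a unique maximizer. Restricting $Q$ to constants gives the value $1/(V_{\rm iid}(\gamma)-\gamma)$, which proves the last claim. ∎

*Proof of Theorem 6.* For a polynomial $h$ of degree at most $m$, put $H(y)=h(\sigma y-3\sigma^2/2)$, and expand $H=\sum_{j\le m}\alpha_jH_j$. A Gaussian change of measure gives
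$$S=e^{\sigma^2}\sum_j\alpha_j^2,\qquad h_0=\mathrm EH(Z+\sigma)=\sum_j\frac{\alpha_j\sigma^j}{\sqrt{j!}}.$$
Cauchy–Schwarz proves (6), with equality for $H=\sum_{j\le m}\sigma^j\mathrm{He}_j/j!$. Nonnegative polynomials may be used in the infimum, since we can add a small positive constant. For $m=2$, this $H$ equals $((1+\sigma y)^2+1-\sigma^2)/2$.

For fixed $\sigma$, the even Taylor polynomials of $e^f$ are bounded by $e^{|f|}$. Dominated convergence shows that their values of $S/h_0^2$ tend to one.

In the last limit, the upper bound follows from (6) and the central limit theorem for the Poisson distribution. It remains to attain it with nonnegative polynomials. Completing the square shows that $h_0^2/S$ is the squared cosine, in $L^2(dy)$, between $H(y)e^{-y^2/4}$ and $e^{-(y-2\sigma)^2/4}$.

Choose a nonzero smooth real function $\chi$ with compact support in $(-\infty,x)$. Set $H=s^2$, where
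$$s(y)=e^{-\sigma^2/4}\sum_{j\ge0}\chi\Big(\frac{2j-\sigma^2}\sigma\Big)\frac{(\sigma/\sqrt2)^j}{j!}\mathrm{He}_j(y/\sqrt2).$$
Then $\deg H\le m$ for large $\sigma$. Write $\chi(u)=\int\hat\chi(\lambda)e^{i\lambda u}d\lambda$ and $\vartheta=2\lambda/\sigma$. The Hermite generating function gives
$$s(y)e^{-y^2/8}=\int\hat\chi(\lambda)\exp\Big(-\frac{(y-2\sigma\cos\vartheta)^2}8+i\Big[\frac{\sigma y\sin\vartheta}2-\frac{\sigma^2\sin2\vartheta}4-\lambda\sigma\Big]\Big)d\lambda .$$

Put $y=2\sigma+u$. For fixed $\lambda$, the exponential converges in $L^4(du)$ to $e^{i\lambda u-u^2/8}$. Its $L^4$ norm does not depend on $\lambda$ or $\sigma$. Since $\hat\chi$ is integrable, Minkowski's inequality and dominated convergence show that $s(y)e^{-y^2/8}\to\chi(u)e^{-u^2/8}$ in $L^4$.

Squaring gives convergence in $L^2$, so
$$\frac{h_0^2}S\to\frac{(\mathrm E\chi(Z)^2)^2}{\mathrm E\chi(Z)^4}.$$
Letting $\chi$ increase to the indicator of $(-\infty,x)$ gives $\Pr(Z\le x)$. ∎

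## 5 CONCLUSIONS

For Boltzmann machines with a uniform auxiliary distribution, the exact integrability of InvIS extends to noise nonlinearities that are polynomial in the log ratio. No other member is consistent at all couplings with a fixed sample of fewer than $2^{n-1}$ points. For weak random couplings, under the conditions of Theorem 4, we found the smallest asymptotic error that a polynomial number of points allows. The optimality of the logistic nonlinearity, and the advice to balance data and noise, both depend on drawing the auxiliary points independently.

The lower bound concerns objective (1), with a nonlinearity that is fixed as $n$ grows and a positively weighted design chosen in advance. It does not restrict other methods, such as pseudolikelihood or analytic control variates. We have not treated integer $\beta$, smaller data sets, or the case in which both conditions of Theorem 4(a) fail. The sharp tradeoff at strong coupling also remains open.
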